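# A Short Proof of the FPTAS for Combinatorial Optimization Problems with a Fixed Number of Linear Objectives Combined into One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittal and Schulz (2013) gave a fully polynomial-time approximation scheme for minimizing a combination of a fixed number of nonnegative linear functions over a set of 0/1-vectors. Their theorem assumes that the combining function is monotone, has polynomially bounded growth under scaling, and has efficiently comparable values, and that the exact version of the linear problem is solvable in pseudo-polynomial time. We give a short, self-contained proof under the same assumptions. The idea is to round the normalized objectives to pairwise coprime denominators and add them up. If two solutions have the same sum and one of them is correctly normalized, then they nearly agree in every objective. This observation replaces the gap problem, the truncated objectives, and the digit encoding of the earlier proof.

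*Subject classifications:* analysis of algorithms; combinatorial optimization; multiple criteria.

## 1. Introduction

The quality of a solution to a combinatorial problem often depends on several linear costs at once. Suppose, for instance, that every edge of a graph has a price and a delay, and that we want a spanning tree for which the product of total price and total delay is smallest. Or suppose that jobs are to be assigned to three machines so that the largest of the three loads is smallest. In both cases the objective has the form $h(f_1(x),\dots,f_m(x))$, with a few linear functions $f_i$ and a nonlinear function $h$.

A *fully polynomial-time approximation scheme* (FPTAS) for a minimization problem takes an instance and a number $\epsilon>0$. In time polynomial in the instance size and $1/\epsilon$, it finds a solution of value at most $1+\epsilon$ times the optimum. For maximization, the value must be at least $1-\epsilon$ times the optimum.

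Mittal and Schulz (2013, Theorem 3.3) obtain an FPTAS whenever $m$ is fixed, the $f_i$ are nonnegative linear functions on a set of 0/1-vectors, $h$ satisfies the conditions listed in §3, and one can decide in pseudo-polynomial time whether some feasible solution has a prescribed weight. This paper gives a simpler proof of their theorem.

### 1.1. Examples of Problems

The theorem covers both problems above. For spanning trees, $h$ is the product, and solutions of prescribed weight are found by the algorithm of Barahona and Pulleyblank (1987). For scheduling, $h$ is the maximum, and a dynamic program over jobs and partial sums does the same. Mittal and Schulz also apply their framework to vector scheduling, resource allocation, robust optimization, and assortment optimization.

### 1.2. Related Work

The proof of Mittal and Schulz rests on the construction of an approximate Pareto-optimal frontier by Papadimitriou and Yannakakis (2000). That construction covers the objective space with a fine geometric grid and solves a *gap problem* at every grid point. To solve a gap problem, it truncates the objectives by deleting variables with large coefficients, rounds the remaining coefficients, and packs the rounded objectives into the digits of one integer. We know of no proof of the full theorem that avoids this construction.

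Related uses of scaling and rounding appear in Aissi et al. (2007) for min-max objectives and in Büsing et al. (2012) for reference point objectives. The closest direct argument we know is that of Li and Deshpande (2011), for expected utility maximization. They truncate and round several linear functions, enumerate the vectors of rounded values with an exact algorithm, and obtain an additive guarantee.

Both of our ingredients are classical. Rounding at a scale that is known up to a constant factor goes back to Ibarra and Kim (1975), and Warburton (1987) uses scaling for several objectives. Replacing a system of Diophantine equations by one equation goes back to Mathews (1897); see also Glover and Woolsey (1972) and Poirion et al. (2016). The divisibility step in Lemma 3.1 is the aggregation by pairwise coprime moduli from that literature, which we recall from Elimam and Elmaghraby (1985), and we claim no novelty for it. Our contribution is to use these moduli as the rounding denominators, so that one operation both rounds the objectives and keeps them apart.

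### 1.3. Overview of Our Proof

The proof has three stages.

1. Guess each value $f_i(x^*)$ at an optimal solution $x^*$ within a factor of two, and normalize it to be less than one.
2. Round the coefficients of the $i$th normalized objective down to multiples of $1/p_i$, where $p_1,\dots,p_m$ are pairwise coprime, and add the results.
3. Guess the value of this sum at $x^*$, and find any feasible solution with that value.

A small example shows what coprimality saves. With decimal packing, the equation $t_1+10t_2=53$ has the nonnegative integer solutions $(3,5)$, $(13,4)$, and more. A proof by packing must therefore exclude carries for every solution that the algorithm might return. For this reason, even a streamlined version of the earlier proof has to truncate the objectives, fix a base, and account for the truncation in the error analysis.

In contrast, the equation $t_1/8+t_2/9=3/8+5/9$ has only the nonnegative integer solution $(3,5)$. No upper bound on $t_1$ or $t_2$ is needed. It is enough that each fraction on the right is less than one, and this is a condition on $x^*$ alone.

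We describe the exact problem in §2 and prove the theorem in §3. In §4 we show that the same argument handles maximization and ratios of nonnegative linear functions.

## 2. Preliminaries on the Exact Problem

An instance $\pi$, of encoding length $|\pi|$, describes a nonempty set $X\subseteq\{0,1\}^d$ and linear functions

$$f_i(x)=\sum_{j=1}^d a_{ij}x_j,\qquad i=1,\dots,m,$$

with nonnegative integer coefficients written in binary. The number $m$ is fixed, and we write $f=(f_1,\dots,f_m)$. Let $L$ be a positive integer, polynomially bounded in $|\pi|$, such that $f_i(x)<2^L$ for all $i$ and all $x\in X$. The bit length of $\max_i\sum_j a_{ij}$ will do.

**Definition 2.1.** The *exact problem* asks, for given $w\in\mathbb Z_+^d$ and $C\in\mathbb Z_+$, whether some $x\in X$ satisfies $w^Tx=C$. An algorithm for it is *pseudo-polynomial* if its running time is polynomial in $|\pi|$, $C$, and $\max_j w_j$.

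This is a yes/no question, so any proof of the theorem needs a way to recover a solution. We include the standard argument.

**Lemma 2.2.** *Given $w$ and $C$, one can find an $x\in X$ with $w^Tx=C$, or determine that there is none, by at most $d+1$ calls to the exact problem in which no number exceeds $C+1$.*

*Proof.* A weight greater than $C$ forces its variable to be zero, so lowering such weights to $C+1$ leaves the solution set unchanged. One call then decides whether there is a solution. If there is, set $w_j=C+1$ for $j=1,\dots,d$ in turn, and undo the change whenever the answer becomes no.

Let $x$ be a solution for the final weights. It vanishes wherever a change was kept, so it solves the original equation. If the change at $j$ was undone, then $x_j=1$, since otherwise $x$ would have solved the equation tested in step $j$. Hence $x$ is the incidence vector of the undone changes. □

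## 3. The FPTAS for the General Problem

Let $h\colon\mathbb R_+^m\to\mathbb R_+$ have the following properties:

1. $h(z)\le h(z')$ whenever $z\le z'$ componentwise;
2. there is a constant $c>0$ such that $h(\lambda z)\le\lambda^c h(z)$ for all $z\in\mathbb R_+^m$ and $\lambda>1$.

The problem is

$$\text{minimize } g(x)=h(f(x)),\qquad x\in X. \tag{1}$$

We assume that two values of $g$ can be compared in polynomial time, as the algorithm of Mittal and Schulz also requires.

Fix $\delta>0$ such that $1/\delta$ is an integer. Let $p_i$ be the least power of the $i$th prime that is at least $2d/\delta$. The numbers $p_1,\dots,p_m$ are pairwise coprime, and their product $P$ is $O((d/\delta)^m)$. For a vector $v$ of $m$ positive integers, define

$$r_i(x)=\sum_{j=1}^d\frac{\lfloor p_i a_{ij}/v_i\rfloor}{p_i}\,x_j,\qquad s_v(x)=r_1(x)+\dots+r_m(x).$$

Thus $r_i$ is $f_i/v_i$ with its coefficients rounded down to multiples of $1/p_i$. Each coefficient loses less than $1/p_i\le\delta/(2d)$, so

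$$0\le r_i(x)\le f_i(x)/v_i<r_i(x)+\delta/2\qquad\text{for all }x\in X. \tag{2}$$

**Lemma 3.1.** *Let $y\in X$, and let $v_i$ be the least of the numbers $1,2,4,\dots$ that exceeds $f_i(y)$. Then $s_v(y)<m$, and every $x\in X$ with $s_v(x)=s_v(y)$ satisfies*

$$|f_i(x)-f_i(y)|\le\delta f_i(y),\qquad i=1,\dots,m. \tag{3}$$

*Proof.* By (2), $r_i(y)<1$ for all $i$, so $s_v(y)<m$.

The differences $\Delta_i=r_i(x)-r_i(y)$ add up to zero. Each $\Delta_i$ is a fraction with denominator $p_i$. Being the negative of the sum of the others, it is also a fraction with denominator $P/p_i$. These denominators are coprime, so $\Delta_i$ is an integer. Moreover, $\Delta_i\ge-r_i(y)>-1$. Integers that exceed $-1$ and add up to zero are all zero, so $r_i(x)=r_i(y)$ for all $i$.

Now (2) gives $|f_i(x)-f_i(y)|<\delta v_i/2$. If $f_i(y)\ge1$, then $v_i\le 2f_i(y)$, and (3) follows. If $f_i(y)=0$, then $v_i=1$, and the left-hand side is an integer below $1/2$, hence zero. □

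**Lemma 3.2.** *If the exact problem has a pseudo-polynomial algorithm, then one can compute, in time polynomial in $|\pi|$ and $1/\delta$, a set $S\subseteq X$ that contains for every $y\in X$ a solution $x$ satisfying (3).*

*Proof.* The linear function $Ps_v$ has nonnegative integer coefficients. For each $v\in\{1,2,4,\dots,2^L\}^m$ and each integer $C$ with $0\le C<mP$, use Lemma 2.2 to find an $x\in X$ with $Ps_v(x)=C$, and put it in $S$ if it exists. There are $(L+1)^m mP$ such equations, and no number passed to the exact algorithm exceeds $mP$, so the time is polynomial.

For any $y\in X$, the vector $v$ of Lemma 3.1 and the target $C=Ps_v(y)$ are among those tried. That equation has a solution, namely $y$, and whichever solution was found satisfies (3). □

The main theorem follows at once.

**Theorem 3.3** (Mittal and Schulz 2013). *Let $m$ be fixed, let $X$ and $f$ be as in §2, let $h$ satisfy Properties 1 and 2, and let the values of $g$ be comparable in polynomial time. If the exact problem has a pseudo-polynomial algorithm, then problem (1) has an FPTAS.*

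*Proof.* By increasing $c$ and decreasing $\epsilon$, we may assume that $c$ and $1/\epsilon$ are positive integers. Compute $S$ for $\delta=\epsilon/(2c)$, and return a member of $S$ that minimizes $g$. If $x^*$ is optimal, then some $x\in S$ has $f(x)\le(1+\delta)f(x^*)$. By Properties 1 and 2,

$$g(x)\le(1+\delta)^c g(x^*)\le e^{\epsilon/2}g(x^*)\le(1+\epsilon)\,g(x^*).\qquad\square$$

In summary, the algorithm has two steps.

1. Solve $Ps_v(x)=C$ over $X$ for all $v\in\{1,2,4,\dots,2^L\}^m$ and all $C\in\{0,\dots,mP-1\}$.
2. Output the best solution found.

It solves $O((Ld/\epsilon)^m)$ equations, with numbers of magnitude $O((d/\epsilon)^m)$, where the constants depend on $m$ and $c$. The corresponding bounds in the proof of Lemma 3.4 of Mittal and Schulz (2013) are $O((Ld/\epsilon^2)^m)$ and $O((d^2/\epsilon)^{m+1})$. The shorter proof therefore also improves both bounds.

## 4. FPTASes for Maximization Problems and Rational Objective Functions

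The set $S$ of Lemma 3.2 is in particular a $\delta$-approximate Pareto-optimal frontier: every $y\in X$ has an $x\in S$ with $f(x)\le(1+\delta)f(y)$. We have thus also reproved the result of Papadimitriou and Yannakakis (2000) that Mittal and Schulz state as their Theorem 2.4. Because (3) bounds the error on both sides, the same set serves for maximization and for objectives that are not monotone.

**Corollary 4.1.** *In Theorem 3.3, let $h$ be a nonnegative function on $f(X)$, and replace Properties 1 and 2 by the following condition: there is a constant $c>0$ such that*

$$h(z')\le\lambda^c h(z)\quad\text{whenever } z,z'\in f(X),\ \lambda>1,\text{ and } z/\lambda\le z'\le\lambda z. \tag{4}$$

*Then both minimizing and maximizing $g$ over $X$ admit an FPTAS.*

*Proof.* Take $c$, $\epsilon$, $\delta$, and $S$ as in the proof of Theorem 3.3, and put $\lambda=1/(1-\delta)$. For an optimal $x^*$, some $x\in S$ satisfies $f(x^*)/\lambda\le f(x)\le\lambda f(x^*)$ by (3). This relation is symmetric in $x$ and $x^*$, so (4) gives

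$$\lambda^{-c}g(x^*)\le g(x)\le\lambda^c g(x^*).$$

By Bernoulli's inequality, $\lambda^{-c}\ge1-\epsilon/2$, and hence $\lambda^c\le1+\epsilon$. The best member of $S$ is therefore good enough in either direction. □

Properties 1 and 2 imply (4), so the corollary contains the maximization version of Theorem 3.3. Condition (4) also holds, with $c=2$, for a ratio $(\alpha+z_1)/(\beta+z_2)$ with $\alpha,\beta\ge0$ and a denominator that is positive on $f(X)$, and for any sum of such ratios. Sums of a fixed number of ratios of linear functions with nonnegative coefficients are therefore covered. Mittal and Schulz (2013, §7) treat these with a modified frontier, a second gap theorem, and a second rounding lemma.

## 5. Conclusion

We have derived the theorem of Mittal and Schulz from one lemma about a rounded weighted sum. Coprime denominators let the value of this sum determine each of its terms as soon as the reference solution is normalized. The rest of the proof is enumeration and one application of the two properties of $h$.
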